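# On the max-flow min-cut ratio for multicommodity flows along shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hajiaghayi and Leighton asked how many vertices are needed to separate all far pairs of a directed graph. We ask how many are needed when the edges have weights and only the shortest paths of each far pair must be cut. This question leads to bounds on the max-flow min-cut ratio for multicommodity flows routed along shortest paths. For weighted graphs with $n$ vertices of unit capacity, we show that this ratio can be as large as $n^{1/3+\delta}$ for an absolute constant $\delta>0$, both in directed acyclic graphs and in undirected graphs. This is polynomially more than is possible for unrestricted directed flows. For directed acyclic graphs we also prove an upper bound $O(n^{1/2-\delta})$.

&nbsp;

In an undirected edge-capacitated network with $k$ commodities, the minimum multicut exceeds the maximum multicommodity flow by a factor of at most $O(\log k)$ [9]. To study this ratio in directed graphs, Hajiaghayi and Leighton [11] introduced the *Cutting Far Pairs* problem (CFP), which asks for few vertices separating all pairs at distance at least $l$. They showed that $O(n^2/l^2)$ vertices suffice, a bound which corresponds to the ratio $O(\sqrt n)$ of Gupta [10]. Agarwal, Alon and Charikar [1] improved the ratio to $\tilde O(n^{11/23})$. Recently Bodwin and Samborska [5] solved CFP with $(n/l)^{3/2}n^{o(1)}$ vertices and obtained the ratio $n^{1/3+o(1)}$. The best published lower bound is $\tilde\Omega(n^{1/7})$, due to Chuzhoy and Khanna [7].

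Many networks send traffic only along routes of minimum weight, splitting it when several routes are tied. The corresponding cut problem is to delete vertices so that the distance of every source-sink pair strictly increases. With one commodity the ratio is one, by Menger's theorem. With unique shortest paths it is $O(\log n)$, since there are at most $n^2$ paths to cover. With all weights zero we recover directed multicut. Sets meeting all shortest paths between terminals have been studied structurally (see [6] and its references). Baier et al. [2] found polynomial ratios for length-bounded flows, where paths longer than the shortest are also allowed. For flows confined to shortest paths, we know of no earlier lower bound beyond the one inherited from [7].

The pair-counting proof in [11] needs only that a piece of a path can be exchanged for another piece with the same ends. Shortest paths have this property, so the bounds $O(n^2/l^2)$ and $O(\sqrt n)$ survive the introduction of weights. It is natural to ask whether the improved bounds of [5] survive too, or whether weights make $\sqrt n$ the right answer.

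In this paper we show that for directed acyclic graphs (DAGs) neither is the case. With unit vertex capacities, the worst ratio in a weighted DAG lies between $n^{1/3+\delta}$ and $O(n^{1/2-\delta})$ for an absolute constant $\delta>0$. The lower bound comes from weighted instances of CFP which need $(n/l)^{3/2+\delta}$ vertices, and it also holds in undirected graphs. Our constant $\delta$ is very small, and we do not determine the exact exponent.

## 1 Cutting far pairs in weighted graphs

Throughout, $G$ has $n$ vertices of unit capacity and nonnegative edge weights. We write $[N]=\{0,\dots,N-1\}$, and logarithms have base two. A *geodesic* is a walk of minimum weight between its ends. Every part of a geodesic is a geodesic, and exchanging that part for another geodesic with the same ends again gives a geodesic.

Given pairs $(s_1,t_1),\dots,(s_k,t_k)$, a *cut* is a set of vertices, possibly containing terminals, which meets every $s_i$–$t_i$ geodesic for every $i$. Its LP relaxation is

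$$F=\min\sum_{v}x_v\quad\text{subject to}\quad \sum_{v\in P}x_v\geqslant 1\ \text{ for all } i \text{ and all } s_i\text{–}t_i \text{ geodesics } P,\qquad x\geqslant 0. \tag{1}$$

By duality, $F$ is the maximum total flow along these geodesics. The *ratio* of the instance is the size of a minimum cut divided by $F$.

A pair $(s,t)$ is *far* if $t$ is reachable from $s$ and every $s$–$t$ geodesic has at least $l$ vertices. The *weighted CFP* asks for a smallest cut for the set of all far pairs. For this instance $x_v=1/l$ is feasible, so $F\leqslant n/l$.

We first check that the argument of Gupta [10] and of Hajiaghayi and Leighton [11] tolerates weights. While a cut $C$ is being built, we call a geodesic of $G$ *live* if it avoids $C$. An ordered pair is *live* if it is joined by a live geodesic.

**Theorem 1.1.** *Every instance has a cut of size at most $18F^2$. Hence the weighted CFP has a solution of size $O(n^2/l^2)$, and the ratio is $O(\sqrt n)$.*

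*Proof.* Let $x$ be optimal for (1), and start with $C=\emptyset$. Let $\Phi\leqslant F^2$ be the sum of $x_ux_v$ over all live pairs $(u,v)$, including those with $u=v$.

Suppose a source-sink pair $(s,t)$ is live, and let $I$ be the set of vertices on its live geodesics. For $v\in I$, let $h(v)$ be the least sum of $x$ over the vertices of an $s$–$v$ geodesic. Then $h(s)=x_s$ and $h(t)\geqslant1$. Also $h(v)-x_v\leqslant h(u)$ for every edge $(u,v)$ of a live $s$–$t$ geodesic. Say that $v$ *covers* the interval $(h(v)-x_v,h(v)]$. By averaging, some $\theta\in[1/3,2/3]$ is covered by at most $3x(I)$ vertices of $I$. We add these vertices to $C$.

Suppose $u$ precedes or equals $v$ on a live $s$–$t$ geodesic, and $h(u)-x_u<\theta\leqslant h(v)$. Every live $u$–$v$ geodesic lies in $I$ by exchange, and its first vertex with $h\geqslant\theta$ covers $\theta$. So the pair $(u,v)$ dies in this step. In particular $(s,t)$ dies.

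Now take $v\in I$ and a previously live $s$–$t$ geodesic through $v$. If $h(v)<\theta$, the later vertices $u$ with $h(u)>2/3$ together cover $(2/3,1]$, and each pair $(v,u)$ dies. If $h(v)\geqslant\theta$, the vertices $u$ up to and including $v$ with $h(u)-x_u<1/3$ together cover $(0,1/3]$, and each pair $(u,v)$ dies. In both cases these values $x_u$ sum to at least $1/3$.

Each pair is counted at most twice, so $\Phi$ drops by at least $x(I)/6$. Repeating the step gives a cut of size at most $18F^2$. Finally, $\min\{18F^2,n\}\leqslant\sqrt{18n}\,F$. □

## 2 A better bound for acyclic graphs

Pair counting is least efficient when few vertices lie between a source and its sink. In a DAG, we can cut all such pairs at once with a random set that depends only on the topological order.

A *chain* of a sequence $A_1,\dots,A_m$ of sets of integers is a choice $a_1<\dots<a_m$ with $a_i\in A_i$. A set *blocks* the sequence if it meets every chain. To block a sequence it suffices to block a subsequence.

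**Lemma 2.1.** *There are integer constants $\beta,q\geqslant2$ with the following property. For all integers $j,g\geqslant0$ and real $d>0$, there is a random set $S(j,g,d)\subseteq[\beta^j]$ of expected density at most*
$$q^g\,d^{-1/10}\,\beta^{j/40}$$
*which blocks, with probability at least $1/2$, any fixed sequence of at least $d$ subsets of $[\beta^j]$, each of size less than $2^g$.*

*Proof.* Let $t$ be a large integer constant, and put $\beta=t^5$, $q=6\beta t$ and $r=\lceil\log(8\beta q)\rceil$. If $g=0$, there is no chain and we take the empty set. If $g\geqslant1$ and $d\leqslant q$, we take all of $[\beta^j]$. If $d>q$ and $j=0$, there is again no chain. In the remaining case we use induction on $j$.

Split $[\beta^j]$ into $\beta$ equal intervals, and *select* each independently with probability $32/t$. In every interval place $r$ copies of $S(j-1,g-1,d/(4q))$ and $r$ copies of $S(j-1,g,d/(3t))$. In every selected interval also place $r$ copies of $S(j-1,g,d/(2q))$. All copies are independent, and $S$ is their union. Its expected density is at most the claimed bound multiplied by
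$$r\,t^{-1/8}\left(\frac{(4q)^{1/10}}{q}+(3t)^{1/10}+\frac{32(2q)^{1/10}}{t}\right)=O(t^{-1/40}\log t).$$
This factor is at most one for large $t$.

Now fix a sequence. Form $q$ consecutive *groups* of $\lfloor d/q\rfloor\geqslant d/(2q)$ sets each, and discard the remaining sets. A set is *heavy* in an interval if it has at least $2^{g-1}$ elements there, which can happen in only one interval. An interval is the *home* of a group if more than half of the sets of the group are heavy in it. A group has at most one home.

Condition on the selection. By induction, each of the following events fails with probability at most $2^{-r}$.

1. For a given group and an interval other than its home, $S$ meets every chain of the group inside that interval. Here we use the at least $d/(4q)$ sets of the group that are not heavy there.
2. For a given group whose home is selected, $S$ meets every chain of the group inside its home.
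3. If some interval is the home of at least $6\beta$ groups, fix one such interval and omit the first $\beta$ and last $\beta$ of its groups. The rest contain at least $4\beta d/(2q)=d/(3t)$ sets. The event is that $S$ meets every chain of these sets inside the interval.

There are at most $\beta q+1$ events, so all hold with probability at least $3/4$. Suppose they hold and some chain avoids $S$. The chain changes interval at most $\beta-1$ times. Thus all but at most $\beta-1$ groups are traversed inside a single interval, which must be their home and must be unselected.

If the interval in event 3 exists, the chain is in it during one of its first $\beta$ groups and during one of its last $\beta$ groups. The chain then stays there in between, contradicting event 3. If fewer than $q/2$ groups have a home, we also have a contradiction.

Otherwise, let $Z$ be the number of groups with a selected home. Then $\mathbb EZ\geqslant16q/t=96\beta$ and $\operatorname{Var}Z\leqslant6\beta\,\mathbb EZ$. The chain can exist only if $Z<\beta$, which has probability at most $1/4$ by Chebyshev's inequality. □

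The next theorem combines this lemma with pair counting. Its first phase is a growth argument in the spirit of the work of Varadarajan and Venkataraman [12] on the edge version of CFP.

**Theorem 2.2.** *There is a constant $\eta>0$ such that, in every weighted DAG and for every $l\geqslant n^{1/2-\eta}$, the weighted CFP has a solution of size $O(n^{1-\eta})$.*

*Proof.* We choose the small constant $\eta$ at the end, and assume that $n$ is large. Let $L$ be the largest power of three below $l$. Let $h_s(v)$ be the least number of edges on an $s$–$v$ geodesic of $G$. Along any geodesic starting at $s$, the function $h_s$ increases by at most one per edge.

Consider a live geodesic $P$ joining a far pair $(s,t)$. For $0\leqslant i\leqslant L$, let $p_i$ be its first vertex with $h_s=i$. These vertices occur in order on $P$. Let $J[a,b]$ be the set of vertices $v$ which lie on a live $p_a$–$p_b$ geodesic and satisfy $a\leqslant h_s(v)\leqslant b$.

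Start with the interval $[0,L]$. As long as the first or last third of the current interval has a set $J$ smaller by a factor of more than $n^\eta$, move to such a third. There are at most $1/\eta$ moves. We call the final interval $[a,b]$ the *core* of $P$. Its length $d=b-a$ is $\Omega(n^{1/2-\eta})$.

*First phase.* Start with $C=\emptyset$. Suppose some live geodesic of a far pair has a core with $m=|J[a,b]|>n^{1/2+4\eta}$. Choose an integer $i\in[a+d/3,b-d/3]$ such that at most $3m/d$ vertices of $J[a,b]$ have $h_s=i$, and add these vertices to $C$.

Let $u\in J[a,a+d/3]$ and $v\in J[b-d/3,b]$. Before this step, exchanging two parts of $P$ gave a live geodesic through $s,p_a,u,v,p_b$ in this order. Every live $u$–$v$ geodesic can be spliced into it. Since $h_s(u)\leqslant i\leqslant h_s(v)$, every such geodesic contains a vertex of $J[a,b]$ with $h_s=i$. Hence $(u,v)$ dies.

The step therefore kills at least $m^2n^{-2\eta}$ pairs, which is at least $mdn^{-2\eta}/3=\Omega(n^{1+\eta})$ pairs per deleted vertex. We repeat it as long as possible, recomputing the cores each time. At the end $|C|=O(n^{1-\eta})$.

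*Second phase.* Number the vertices in topological order. For a remaining geodesic $P$ of a far pair, with core $[a,b]$, put
$$A_i=\{v\in J[a,b]:h_s(v)=i\},\qquad a\leqslant i\leqslant b.$$
The vertices $p_a,\dots,p_b$ form a chain of this sequence. Since $|J[a,b]|\leqslant n^{1/2+4\eta}$, at least $d/2$ of the sets have size $O(n^{5\eta})$. The sequence is determined by $(s,p_a,p_b)$, so there are at most $n^3$ sequences to block.

Apply Lemma 2.1 with $n\leqslant\beta^j<\beta n$, with $2^g=O(n^{5\eta})$, and with length parameter $\Omega(n^{1/2-\eta})$. The union of $O(\log n)$ independent samples blocks all the sequences with probability at least $3/4$. Its expected size is
$$O\!\left(n^{1-1/40+\eta/10+5\eta\log q}\log n\right),$$
which is $O(n^{1-\eta})$ for small enough $\eta$. By Markov's inequality, some outcome blocks all the sequences and has size $O(n^{1-\eta})$. Adding it to $C$ completes the cut. □

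**Corollary 2.3.** *In a weighted DAG with unit vertex capacities, the ratio is $O(n^{1/2-\eta/2})$.*

*Proof.* If $F\leqslant n^{1/2-\eta/2}$, use Theorem 1.1. Otherwise let $l=\lceil n^{1/2-\eta}\rceil$, and let $x$ be optimal for (1). Put the at most $lF$ vertices with $x_v\geqslant1/l$ in the cut and remove their edges. If a source-sink pair is still live, its geodesics in the new graph are exactly its live geodesics, and each has more than $l$ vertices. Theorem 2.2 cuts all such pairs with $O(n^{1-\eta})=O(n^{1/2-\eta/2}F)$ further vertices. □

## 3 The ratio is large even for acyclic and undirected graphs

Our construction uses two known ideas. One is to place randomly labelled layered graphs along a system of paths, as in Chuzhoy and Khanna [7] and Bodwin, Hoppenworth and Trabelsi [4]. The other is the system of overlapping shortest paths in a grid with quadratic weights, due to Bodwin and Hoppenworth [3], of which we use a hierarchical version.

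Combining these ideas recursively gives exponents approaching $1/3$. To pass $1/3$, we make the layered graphs smaller by removing their redundancy at a randomly chosen scale. A fixed cut cannot exploit most scales, by a standard martingale argument (compare Drucker [8]).

In a *layered graph*, every edge goes from one layer to the next. A *crossing* is a path from the first layer to the last. To *substitute* disjoint layered graphs $T_v$, all with the same number of layers, into a layered graph $T$, we replace each vertex $v$ by $T_v$. For each edge $(u,v)$ of $T$, we then join the whole last layer of $T_u$ to the whole first layer of $T_v$.

A *template* on $[B]$ is a layered graph whose vertices, called *nodes*, have positions in $[B]$ that strictly increase along edges. A random template has *parameters* $(B,D,w,\kappa,K)$ if:

- it always has $D$ layers and at most $w$ nodes in each position;
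- for every $S\subseteq[B]$, the probability that it has fewer than $\kappa$ node-disjoint crossings avoiding the positions in $S$ is at most $K|S|/B$.

For templates $T$ on $[B]$ and $T'$ on $[B']$, the product $T\circ T'$ substitutes a copy of $T'$ for each node of $T$. A node of position $p'$, in the copy replacing a node of position $p$, gets position $pB'+p'$.

For independent random templates, all five parameters multiply. To see this, fix $S\subseteq[BB']$. Let $S^*\subseteq[B]$ index the blocks of length $B'$ in which $T'$ lacks $\kappa'$ disjoint crossings avoiding $S$. Then $\mathbb E|S^*|\leqslant K'|S|/B'$. Moreover, $\kappa$ disjoint crossings of $T$ avoiding $S^*$ give $\kappa\kappa'$ disjoint crossings of the product avoiding $S$.

**Lemma 3.1.** *Let $u$ be a positive multiple of four and $B=u^{u+2}$. There is a random template with parameters $(B,\ B/4,\ B/(4u),\ B/(16u),\ 288)$.*

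*Proof.* For $N$ divisible by four, let $Q_N$ have nodes $(h,p)\in[N/2]\times[N]$, where $h$ is the layer and $p$ is the position. Join $(h,p)$ to $(h+1,p')$ whenever $p<p'$. Suppose at most $N/4$ positions are forbidden, and let $p_0<p_1<\cdots$ be the others. Then the paths $\big((h,p_{i+h})\big)_{h\in[N/2]}$, for $i\in[N/4]$, are $N/4$ disjoint crossings.

Let $P_u$ be the path with one node in each position of $[u]$. Choose $a\in\{1,\dots,u\}$ uniformly, and take
$$Q_{u^a}\circ P_u\circ Q_{u^{u+1-a}}.$$
It has $B/4$ layers and $B/(4u)$ nodes in each position.

Fix $S\subseteq[B]$ of density $\sigma$. An *$i$-block* is one of the $u^i$ equal consecutive intervals of $[B]$. Call an $a$-block *bad* if $S$ has density more than $1/4$ in one of its $(a+1)$-blocks. If at most a quarter of the $a$-blocks are bad, the template has $(u^a/4)(u^{u+1-a}/4)=B/(16u)$ disjoint crossings avoiding $S$.

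Let $X_i$ be the density of $S$ in the $i$-block containing a uniformly random position. This is a martingale with mean $\sigma$ and values in $[0,1]$, so
$$\sum_i\mathbb E(X_{i+1}-X_i)^2\leqslant\sigma.$$
At most a fraction $8\sigma$ of the $a$-blocks have density above $1/8$. Within any other bad block, the conditional mean of $(X_{a+1}-X_a)^2$ is at least $1/(64u)$. So the fraction of bad $a$-blocks is at most
$$8\sigma+64u\,\mathbb E(X_{a+1}-X_a)^2.$$
Its average over $a$ is at most $72\sigma$. Hence it exceeds $1/4$ with probability at most $288\sigma$. □

From now on we use the product of eight independent copies of this template. Its parameters are
$$B=u^{8(u+2)},\qquad D=\frac{B}{4^8},\qquad w=\frac{B}{(4u)^8},\qquad \kappa=\frac{w}{4^8},\qquad K=288^8. \tag{2}$$
The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below do not depend on $u$.

We next let many templates share their vertices. Put $q=\lceil10\log B\rceil$ and $M=qw$. A *cell* is a pair $(i,z)\in[B]\times[2B^2]$, and it contains the $M$ *slots* $(i,z,m)$ with $m\in[M]$. For $(y,\mu)\in[B^2]\times[B]$, the *line* $(y,\mu)$ consists of the cells $(i,y+\mu i)$ with $i\in[B]$.

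**Lemma 3.2.** *For each line there is a layered graph $T_{y,\mu}$ with $D$ layers, whose vertices are distinct slots in the cells of that line and along whose edges $i$ strictly increases, such that the following holds with $\lambda=O((\log B)/w)$. For every set $R$ of slots, at most $\lambda|R|$ of these graphs have all their crossings met by $R$.*

*Proof.* Draw an independent template with parameters (2) for each line, identifying position $i$ with the $i$th cell of the line. A set $Z$ of cells *weakens* a line if its template lacks $\kappa$ disjoint crossings avoiding $Z$.

Every cell is on at most $B$ lines, so the number $X$ of lines weakened by $Z$ has mean at most $K|Z|$. By independence, $\mathbb E\,2^X\leqslant e^{K|Z|}$. With $A=2K+\log(8B^3)$, it follows that $X>A|Z|$ with probability at most $(8B^3)^{-|Z|}$. There are $2B^3$ cells, and the empty set weakens no line. By a union bound, we can fix the templates so that every $Z$ weakens at most $A|Z|$ lines.

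Split the slots of each cell into $q$ classes of size $w$. For every line, cell of that line and class, independently choose a uniformly random injection from the line's nodes in that cell into the class. Each node receives $q$ slots, and different nodes of one template receive disjoint sets. We obtain $T_{y,\mu}$ by substituting for each node its $q$ slots, regarded as a single layer.

A cell has at most $B^2$ nodes over all lines, and at most $B^2$ slots. Fix $j$ of its nodes and $j$ of its slots, where $1\leqslant j\leqslant w/2$. The probability that these nodes receive only these slots is at most $(j/w)^{qj}\leqslant B^{-10j}$. Since
$$2B^3\sum_{j\geqslant1}B^{4j}B^{-10j}<1,$$
we can fix the injections so that this never happens.

Given $R$, let $Z$ be the set of cells containing more than $w/2$ slots of $R$. It weakens at most $2A|R|/w$ lines. Outside $Z$, at most $|R|$ nodes have all their slots in $R$. If $R$ meets all crossings for a line that is not weakened, that line has at least $\kappa$ of these nodes. Thus $\lambda=2A/w+1/\kappa$ suffices. □

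The next theorem applies this finite design recursively. It shows that the bound $(n/l)^{3/2}n^{o(1)}$ of [5] fails in weighted graphs.

**Theorem 3.3.** *There is a constant $\delta>0$ such that, for infinitely many $n$, there are an $n$-vertex DAG with positive integer weights bounded by a polynomial in $n$, and a length $l$ with $n^{1/3}\leqslant l\leqslant n^{1/2}$, for which every solution of the weighted CFP has size at least*
$$n^{1/3+\delta}\cdot\frac nl\ \geqslant\ \left(\frac nl\right)^{3/2+\delta}.$$
*In particular, the ratio of this instance is at least $n^{1/3+\delta}$.*

*Proof.* We will fix $u$ at the end and let the depth $r$ of the recursion grow.

*Curves.* Consider the grid of points $(c,y)$ with column $c\in[B^r]$ and height $y\in\mathbb Z$. The gap between columns $c-1$ and $c$ has *level* $j$ if $B^{j-1}$ divides $c$ but $B^j$ does not. A *step* across such a gap may rise by any $a\in[B^j]$, at cost
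$$f_j(a)=1+B^{r-j}\,\frac{a(a+1)}2.$$

A *$j$-window* consists of $B^j$ consecutive columns starting at a multiple of $B^j$. A *$j$-curve* of *slope* $\theta\in[B^j]$ runs through a $j$-window. It starts at any height and rises by $\lfloor\theta/B^{j-i}\rfloor$ across each gap of level $i$. Thus a $0$-curve is a point. A $j$-curve of slope $\theta$ consists of $B$ curves of slope $\lfloor\theta/B\rfloor$, one in each $(j-1)$-window, joined by steps of rise $\theta$. Every curve is part of an $r$-curve. We need two facts.

(a) Every segment of a curve is the unique cheapest sequence of steps between its ends.

(b) A step across a gap of level $j$ lies on exactly one $j$-curve.

For (a), consider an $r$-curve of slope $\theta$. Since $f_j(a)-f_j(a-1)=aB^{r-j}$, the function $f_j(a)-(\theta+\frac12)a$ has its unique minimum at $a=\lfloor\theta/B^{r-j}\rfloor$. Sum this over the gaps of the segment, noting that its ends fix the total rise. For (b), the rise of the step is the slope of the curve, and its location fixes the window and the starting height.

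*Gadgets.* Vertices are triples $(c,y,\mathbf m)$ with $\mathbf m=(m_1,\dots,m_r)\in[M]^r$. For each $j$-curve and each suffix $(m_{j+1},\dots,m_r)$, we define one *$j$-gadget*. It is a layered graph with $D^j$ layers, whose vertices lie over the curve and have that suffix. A $0$-gadget is a single vertex.

For $j\geqslant1$, fix a $j$-window, a slope $\theta'\in[B^{j-1}]$ and a suffix $(m_{j+1},\dots,m_r)$. Let $\rho$ be $B\theta'$ plus the total rise of a $(j-1)$-curve of slope $\theta'$. Write $\langle i,z,m\rangle$ for the $(j-1)$-gadget with suffix $(m,m_{j+1},\dots,m_r)$ whose curve has slope $\theta'$, lies in the $i$th subwindow, and starts at height $z+i\rho$.

Consider the $j$-curve of slope $B\theta'+\mu$ starting at height $gB^2+y$, where $\mu\in[B]$, $g\in\mathbb Z$ and $y\in[B^2]$. Its $i$th piece starts at height $gB^2+y+\mu i+i\rho$. We obtain its gadget from $T_{y,\mu}$ by substituting $\langle i,gB^2+z,m\rangle$ for each slot $(i,z,m)$. The substituted gadgets are disjoint, since distinct slots on a line differ in $i$ or in $m$.

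The edges added in this substitution have *level* $j$. Each goes to a later column, crossing a gap of level $j$ and no gap of higher level. Its weight is the cost of the curve segment beneath it. By (a), this segment is determined by the ends of the edge.

Put $Y=rB^{r+1}$. Let $G$ be the union of the $YB^r$ many $r$-gadgets whose curves start at heights in $[Y]$. There are fewer than $B^{r-j+1}$ gaps of level $j$, so every curve rises by less than $Y$. After adding isolated vertices, $G$ is a DAG with
$$n=2YB^rM^r=2rB\,(B^2M)^r$$
vertices. Its weights are positive integers bounded by a polynomial in $n$. Put $l=D^r\leqslant\sqrt n$.

*Crossings are geodesics of far pairs.* We first claim that if an edge $e$ has its tail in a $j$-gadget $\Gamma$ and lies over the curve of $\Gamma$, then $e$ belongs to $\Gamma$. This is vacuous for $j=0$, and in general $e$ has level at most $j$. If its level is $j$, the gadget that created it has the same suffix as $\Gamma$, and the same curve by (b), so it is $\Gamma$. If its level is smaller, $e$ stays in one $(j-1)$-window. We then apply induction to the $(j-1)$-gadget of $\Gamma$ containing its tail.

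Now take a crossing from $s$ to $t$ in an $r$-gadget $\Gamma$ of $G$. Every path of $G$ lies over a sequence of steps whose cost equals its weight. By (a), the $s$–$t$ geodesics are exactly the $s$–$t$ paths lying over the curve of $\Gamma$. By the claim, these are the crossings of $\Gamma$ from $s$ to $t$, and each has $l$ vertices. So $(s,t)$ is far, and our crossing is one of its geodesics.

*Every cut is large.* Let $C$ be a solution of the weighted CFP. Call a gadget *blocked* if $C$ meets all its crossings, and let $b_j$ be the number of blocked $j$-gadgets. Then $b_0=|C|$, and we have just shown that $b_r\geqslant YB^r$.

If a $j$-gadget is blocked, the slots corresponding to blocked $(j-1)$-gadgets meet every crossing of its graph $T_{y,\mu}$. Apply Lemma 3.2 separately to each choice of window, slope $\theta'$, suffix and $g$. A given $(j-1)$-gadget determines the first three, and it corresponds to a slot for exactly two values of $g$. Hence $b_j\leqslant2\lambda b_{j-1}$, and
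$$|C|\ \geqslant\ \frac{YB^r}{(2\lambda)^r}\ =\ \frac{n}{2(2\lambda M)^r}\ =\ \frac{\alpha^r}{2}\cdot\frac nl,\qquad\text{where }\alpha=\frac{D}{2\lambda M}. \tag{3}$$

*Choice of $u$.* By (2) and Lemma 3.2, we have $\lambda M=O(\log^2B)$ and so $\alpha=\Omega(B/\log^2B)$. Also $B^2M=O(B^3\log B/u^8)$ and $\log B=O(u\log u)$. Therefore
$$\frac{\alpha^3}{B^2M}=\Omega\!\left(\frac{u^8}{\log^7B}\right)=\Omega\!\left(\frac{u}{\log^7u}\right).$$
Fix $u$ so large that this exceeds one. Then $\alpha=(B^2M)^{1/3+2\delta}$ for some $\delta>0$, and $\alpha^r/2\geqslant n^{1/3+\delta}$ for all large $r$.

Since the whole vertex set is a cut, (3) gives $l\geqslant n^{1/3}$. Hence $n^{1/3+\delta}\geqslant(n/l)^{1/2+\delta}$. The statement about the ratio follows from $F\leqslant n/l$. □

We note that for any fixed $\epsilon>0$, a large enough $u$ makes the bound (3) at least $n^{1-\epsilon}$ for large $r$, with $\delta$ then depending on $\epsilon$. The directions of the edges can also be dropped.

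**Corollary 3.4.** *Theorem 3.3 also holds for undirected graphs. Moreover, for infinitely many $n$, the ratio for flows along shortest paths is $\Omega(n^{1/3+\delta})$ in some weighted undirected graph with edge capacities and edge cuts.*

*Proof.* Number the vertices of the DAG in topological order, and let $\Lambda$ be one more than its total weight. Add $\Lambda(v-u)$ to the weight of each edge $(u,v)$, and forget the directions. All forward paths from $s$ to $t$ gain the same amount $\Lambda(t-s)$. A walk using an edge backwards gains at least $\Lambda(t-s+2)$. So every pair joined by a path in the DAG keeps exactly the same geodesics, which proves the first statement.

For the second, first split every vertex of the DAG into an edge of capacity one and weight zero, and give the original edges infinite capacity. Each far pair $(s,t)$ becomes the pair from the tail of the edge for $s$ to the head of the edge for $t$. This preserves the flow and cut values and doubles $n$. Then apply the same change of weights. □

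The exact exponent of the ratio remains open. We have proved that it lies strictly between $1/3$ and $1/2$ for DAGs. The proof of Theorem 2.2 relies on a topological order, so for undirected and general directed graphs our upper bound is still the $O(\sqrt n)$ of Theorem 1.1.
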